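# Entropic Recovery of Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the simplest explanation of a causal relation is the true one. Entropic causal inference writes $Y=f(X,E)$ with an exogenous variable $E$ of least Rényi entropy $H_a$, and uses the value of this minimum to orient the pair. We study the minimizer itself, which is a complete structural model and therefore answers counterfactual questions.

Let $X,Y$ have $n$ states, let $E$ have $\theta$ states, and choose $f$ and the distribution of $E$ uniformly at random. Our main result is that for every order $0<a<\infty$, exact recovery stops when $\theta$ is of order $\sqrt{n\log n}$. For Shannon entropy, the true model is the unique minimizer when $\theta\le(2-\epsilon)\sqrt{n\ln n}$ and is not a minimizer when $\theta\ge27\sqrt{n\ln n}$. We also determine when all near-optimal models give asymptotically correct counterfactuals. The threshold is $\theta=n^{\beta(a)}$, where $\beta(a)$ equals $1$ for $a\le\frac12$, $\frac1{2a}$ for $\frac12\le a\le1$, and $\frac12$ for $a\ge1$. In contrast, minimizing cardinality recovers the model up to $(1-\epsilon)n^2$ states.

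## 1 Introduction

A structural causal model says more than a causal graph [1]. Suppose $X$ causes $Y$ through $Y=f(X,E)$, with $E$ independent of $X$. The conditional distribution $p(y|x)$ predicts every intervention on $X$. It does not say what $Y$ would have been, for the same individual, had $X$ been different. That depends on $f$ and $E$, and many choices of these produce the same data. One therefore either settles for bounds [2] or restricts the form of the mechanism, for example to Gumbel-max or bijective models [3, 4].

Kocaoglu, Dimakis, Vishwanath and Hassibi [5] leave $f$ unrestricted and assume that $E$ has small Rényi entropy. They prove that cardinality ($H_0$) generically identifies the causal direction. For Shannon entropy ($H_1$) and random $f$, they conjecture identifiability up to $H_1(E)\le\log n+O(1)$. Compton et al. prove a variant for bounded $H_1(E)$ [6], and treat graphs with noise entropy $o(\log\log n)$ [7]. These results concern directions. The function and the exogenous variable are regarded in [5] as beyond recovery.

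Finding the simplest model is the minimum entropy coupling problem [5], which is NP-hard [8]. There are approximation algorithms and lower bounds accurate to an additive constant [9–12], an approximation scheme for a fixed number of marginals [13], and hardness of approximation results [14]. They estimate the optimal value. They do not say whether the optimal coupling is the one that generated the marginals.

The closest earlier question comes from ranking. Jagabathula and Shah [15] show that a mixture of up to $(1-\epsilon)n\ln n$ random permutations is the sparsest one with its first-order marginals. We know of no analogous recovery threshold for an entropy of positive order.

### 1.1 Our contributions

We take the direction $X\to Y$ as known and ask whether Occam's razor selects the true pair $(f,E)$. The answer depends on the Rényi order, a parameter that [5] leaves free.

- **Cardinality.** The true model is the unique minimizer for $\theta\le(1-\epsilon)n^2$, and never for $\theta>n(n-1)$ (Theorem 1).
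- **Exact recovery at positive orders.** The threshold is $H_1(E)=\frac12\log n+\frac12\log\log n+O(1)$, about half the range conjectured in [5] for the direction. Failure above it holds for every noise distribution (Theorem 2).
- **A certificate of optimality.** The bound $H_a(E)\ge\max_xH_a(Y|X=x)$ stops being tight at $\theta\sim\sqrt{2n\ln n}$. A rounding argument proves recovery beyond this point.
- **Counterfactuals.** For every positive finite order, we find the exponent of $\theta$ up to which all near-optimal models have nearly correct counterfactuals. It changes form at $a=\frac12$ and $a=1$ (Theorem 3).

Several tools are borrowed. The uniqueness criterion behind Theorem 1 is of the kind used in binary matrix factorization [16], following Odlyzko [17]. Floor functions are classical certificates in integer programming and bin packing [18]. The exponent $\frac12$ in concave-cost matching on a line, and the stack matching that we use, appear in [19, 20].

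### 1.2 Background and Notation

Both $X$ and $Y$ take values in $[n]$. We assume that the table $W(x,y)=p(y|x)$ is known exactly. We call $W_x=W(x,\cdot)$ a *row*, and a pair $(x,y)$ a *cell*, of mass $W(x,y)$.

A *model* is a finite list of response functions $g_j:[n]\to[n]$ with positive probabilities $u_j$, called its *atoms*. The order of the list is immaterial. Cell $(x,y)$ *holds* atom $j$ if $g_j(x)=y$. The model *explains* $W$ if the atoms held by each cell add up to its mass. The true model has responses $f_i=f(\cdot,i)$ and atoms $p_i=\mathbb P(E=i)$, indexed by the *states* $i\in[\theta]$.

The Rényi entropy is $H_a(u)=\frac1{1-a}\log\sum_ju_j^a$, with Shannon entropy at $a=1$. Here $\log$ has base 2. A *minimizer of order $a$* is an explaining model of least $H_a$. One exists, because equal responses can be merged and there are finitely many responses.

In the *random model*, $f$ is a uniformly random function and $p$ is independently uniform on the simplex. Thus $p_i=\xi_i/S$, where the $\xi_i$ are independent exponentials of mean 1 and $S=\sum_i\xi_i$. "With high probability" (w.h.p.) refers to $n\to\infty$, with $a$ and $\epsilon\in(0,1)$ fixed. We put $\ell=\lceil\ln n\rceil$, and write $A\lesssim B$ if $A\le\ell^{O(1)}B$.

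For a list $U$ of positive numbers, define its *cost* by

$$\Phi(U)=\sum_{u\in U}\phi(u),\qquad 
\phi(u)=\begin{cases}u^a,&0<a<1,\\-u\ln u,&a=1,\\-u^a,&a>1.\end{cases}$$

The function $\phi$ is strictly concave and $\phi(0)=0$, so splitting an atom raises the cost. Among lists with a given total, $H_a$ of the normalized list is an increasing function of $\Phi$.

## 2 Recovery with Minimum Cardinality Exogenous Variable

Every table has an explanation with at most $n(n-1)+1$ atoms [5]. Cardinality identifies the whole mechanism almost up to this bound. All proofs are in the Appendix.

**Theorem 1 (Recovery with $H_0$).** *In the random model with $\theta\le(1-\epsilon)n^2$, w.h.p. the true model is the only minimizer of order $0$. If $n\ge2$ and $\theta>n(n-1)$, it is never the only minimizer.*

Cardinality charges a tiny atom as much as a large one. At positive orders tiny atoms are cheap, and a false model can use them to repair an approximate fit. This lowers the threshold considerably.

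## 3 Recovery with Minimum $H_a$ Entropy

From now on $0<a<\infty$.

### 3.1 Exact Recovery

**Theorem 2 (Exact Recovery Threshold).**

*(a) In the random model with $\theta\le(2-\epsilon)\sqrt{n\ln n}$, w.h.p. the true model is the only minimizer of order $a$.*

*(b) There is a constant $C_a$, with $C_1=27$, such that in the random model with $\theta\ge C_a\sqrt{n\ln n}$, w.h.p. the true model is not a minimizer of order $a$. The same holds for uniformly random $f$ and any deterministic $p$ with $2^{H_1(p)}\ge C_a\sqrt{n\ln n}$.*

If some $f(x,\cdot)$ is injective, then row $x$ displays $p$, and the true model is clearly optimal. Such rows disappear at $\theta\sim\sqrt{2n\ln n}$. To go further, define

$$N_U(t)=\sum_{u\in U}\lfloor tu\rfloor,\qquad t>0.$$

**Lemma 1 (Rounding Certificate).** *Let $U,U'$ be finite lists of positive numbers with the same total. If $U'$ arises by merging entries of $U$, then $N_U\le N_{U'}$. In all cases, for a constant $c_a>0$,*

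$$\Phi(U)-\Phi(U')=c_a\int_0^\infty\big(N_{U'}(t)-N_U(t)\big)\,t^{-1-a}\,dt.$$

So the true model is optimal if, for each $t$, some row satisfies $N_{W_x}(t)=N_p(t)$. The row may depend on $t$. It may also merge states, provided that adding their values $tp_i$ produces no carry into the integer part. On average at most half of all pairs carry. This is the source of the constant 2 in part (a).

### 3.2 Improving on the True Model

We build competing models with the greedy algorithm of [5]. Its input is a family of lists with a common total. It repeatedly outputs the smallest of their maxima as an atom, and subtracts that amount from the largest entry of each list. It ends after finitely many steps, and its atoms can be merged into any of the input lists.

**Lemma 2 (Greedy Bounds).** *Suppose each input list has total $D$ and at most $M$ entries.*

*(i) The normalized output has $H_a$ at most that of the geometric distribution with success probability $1/M$. This is at most $\log M+O_a(1)$.*

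*(ii) If $a<1$ and each input has cost at most $Q$, the output has cost at most $Q\big(1+\ln^+(DM^{1/a})\big)+1/a$.*

**Lemma 3 (Merging Move).** *There is $r_a\in(0,1)$, with $r_1=1/7$, for which the following holds. Let $I$ be a set of states with probabilities in an interval $[(1-r_a)s,s]$. Let $I'$ be $I$ without its two heaviest states. If in every row two states of $I'$ share a cell, then the true model is not a minimizer of order $a$.*

Lemma 3 gives Theorem 2(b). It also shows that the constant in the threshold depends on the shape of the noise.

**Corollary 1 (Nearly Uniform Noise).** *Let $f$ be uniformly random. Suppose that $\min_ip_i\ge(1-r_a)\max_ip_i$ and that $p$ has distinct subset sums. Then w.h.p. the true model is the only minimizer if $\theta\le(1-\epsilon)\sqrt{2n\ln n}$, and is not a minimizer if $\theta\ge(1+\epsilon)\sqrt{2n\ln n}$.*

### 3.3 Recovery of Counterfactuals

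The merging move changes very little of the model. It is therefore natural to ask how long the counterfactuals stay nearly right.

**Definition 1 (Counterfactual Error).** A model gives each pair $x\ne x'$ the joint law of outcomes $\sum_ju_j\delta_{(g_j(x),g_j(x'))}$. Its *counterfactual error* is the total variation distance between this law and the true one, averaged over all pairs $x\ne x'$.

**Definition 2 (Near-Optimal Model).** The *excess* of an explaining model with atoms $u$ is
$$H_a(u)-\frac1n\sum_xH_a(W_x)\ \ge\ 0.$$
The model is *near-optimal* if its excess is at most twice the least possible excess.

For $a=1$ and uniform $X$, the excess is $H(X)+H(E)-H(X,Y)$. This is the input randomness that does not appear in the data.

**Theorem 3 (Counterfactual Threshold).** *Consider the random model with $\theta=\lceil n^b\rceil$, where $b>0$ is fixed. Let*

$$\beta(a)=\begin{cases}1,&0<a\le\frac12,\\ \frac1{2a},&\frac12\le a\le1,\\ \frac12,&a\ge1.\end{cases}$$

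*(a) If $b<\beta(a)$, then w.h.p. every near-optimal model, and so every minimizer, has counterfactual error $o(1)$.*

*(b) If $b>\beta(a)$, then w.h.p. some model whose excess is $1+o(1)$ times the least possible has counterfactual error $1-o(1)$. If $b>1$, every minimizer has error $1-o(1)$.*

To see where $\beta$ comes from, multiply all masses by $S$, so that a typical state has mass about 1. A state is recognized in different rows by its mass, and neighboring masses are about $1/\theta$ apart. Confusing every state with its neighbors then costs about $\theta^{(1-a)_+}$, up to logarithms. On the other hand, two rows differ in about $k=\theta^2/n$ cells, and any explanation must reconcile them. The next lemma bounds the price of doing so. Comparing the two costs gives $\beta$.

**Lemma 4 (Cost of Reconciling the Rows).** *Consider the random model with $a<1$ and $\sqrt n\le\theta\le n$, with all masses multiplied by $S$. W.h.p. some explaining model, with atoms $U$, satisfies*
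$$\Phi(U)-\Phi(W_x)\lesssim k^{1-a}+\sqrt k\qquad\text{for every }x.$$

## 4 Limitations

We do not determine the constant in Theorem 2 for the random model. For $a>\frac12$ and $\beta(a)<b\le1$, Theorem 3 shows that recovery is unstable, but it does not determine the counterfactual error of the exact minimizer. All results assume the exact table, and none gives an efficient algorithm for the minimization.

## 5 Appendix

### 5.1 Proof of Theorem 1

Represent a response function by its $n\times n$ zero-one matrix. Let $F_i$ represent $f_i$, and let $V=\operatorname{span}(F_i)$. Call $f$ *rigid* if the $F_i$ are linearly independent and $V$ contains no other response matrix.

**Rigidity gives recovery.** Suppose a subspace spanned by response matrices misses some $F_i$. Then it contains $W=\sum p_iF_i$ only for a null set of $p$. There are finitely many such subspaces. So almost surely the responses of every explanation span a space containing $V$. If $f$ is rigid, an explanation with at most $\theta$ atoms spans exactly $V$. It therefore uses exactly the $F_i$, and independence determines their weights.

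**Rigidity is necessary.** If $\sum z_iF_i=0$ with $z\ne0$, then $\sum z_i=0$. Moving $p$ along $z$ until a coordinate vanishes gives a smaller explanation. If $G=\sum z_iF_i$ is another response matrix, then $\sum z_i=1$ and
$$W=\tau G+\sum_i(p_i-\tau z_i)F_i,\qquad \tau=\min_{z_i>0}p_i/z_i.$$
This is a different explanation with at most $\theta$ atoms.

Matrices with equal row sums form a space of dimension $n(n-1)+1<n^n$. If $\theta>n(n-1)$, the $F_i$ are dependent or form a basis of this space. In both cases $f$ is not rigid.

**A random $f$ is rigid.** We must exclude $\sum z_iF_i=G$, where $G$ is zero or a response matrix and $z$ has a support $I$ of size $s\ge2$.

*Case 1: $s\le\frac14n\ln n$.* It suffices that some row has two cells that each hold exactly one member of $I$. That row of $\sum z_iF_i$ then has two nonzero entries.

If $s\le\sqrt n$, a row lacks two such cells with probability at most $2s/n\le2/\sqrt n$. The rows are independent, so the union bound over these $I$ gives $n^{O(\sqrt n)}(2/\sqrt n)^n\to0$.

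For larger $s$, the expected number of such cells in a row is at least $se^{-s/n}/2$. Changing one value of $f$ changes this number by at most 2. By McDiarmid's inequality, a row fails with probability $\exp(-\Omega(se^{-2s/n}))\le\exp(-\Omega(\sqrt n))$. All rows fail with probability $\exp(-\Omega(n^{3/2}))$, and there are only $\exp(O(n\ln^2n))$ sets $I$.

*Case 2: $s>\frac14n\ln n$.* We use the Kolmogorov–Rogozin inequality [21] in the following form. If $z_1,\dots,z_m\ne0$ and the $B_i$ are independent Bernoulli variables of mean $\pi\le\frac12$, then $\sum z_iB_i$ takes each value with probability $O(1/\sqrt{\pi m})$.

Fix $I$ and $G$. Reveal the members of $I$ held by each cell with $y\le(1-\epsilon/2)n$, one cell at a time and row by row. Let $Z\subseteq\mathbb R^I$ be the solution set of the equations revealed so far. Call a step *idle* if:

- before the step, $Z$ contains a vector with no zero coordinate;
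- before the step, at least $\epsilon s/4$ members of $I$ are unplaced in the current row;
- the step leaves $Z$ unchanged.

Given the past, the unplaced members enter the current cell independently, with a common probability in $[1/n,1/2]$. So a step is idle with conditional probability $O(\sqrt{n/(\epsilon s)})=o(1)$. The probability of at least $\epsilon n^2/5$ idle steps is at most $2^{n^2}o(1)^{\epsilon n^2/5}=e^{-\omega(n^2)}$.

Call a row *short* if its unrevealed cells hold fewer than $\epsilon s/4$ members of $I$. By Chernoff's bound this has probability at most $e^{-\epsilon s/16}$. Hence more than $\epsilon n/4$ rows are short with probability $e^{-\omega(n^2)}$.

Suppose a solution with support $I$ exists and at most $\epsilon n/4$ rows are short. The affine space $Z$ shrinks at most $s\le(1-\epsilon)n^2$ times. The number of idle steps is then at least
$$(1-\epsilon/2)n^2-n-(1-\epsilon)n^2-\epsilon n^2/4\ \ge\ \epsilon n^2/5.$$
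A union bound over the $e^{O(n^2)}$ pairs $(I,G)$ completes the proof. ∎

### 5.2 Proof of Lemma 1

The first claim follows from $\lfloor v\rfloor+\lfloor w\rfloor\le\lfloor v+w\rfloor$.

For $a>1$, a change of variable gives $\int_0^\infty\lfloor tu\rfloor t^{-1-a}dt=u^a\int_0^\infty\lfloor t\rfloor t^{-1-a}dt$. The last integral is finite and positive, and summing over both lists proves the identity.

For $a\le1$, write $\{\cdot\}$ for the fractional part. Since the totals agree,
$$N_{U'}(t)-N_U(t)=\sum_{u\in U}\{tu\}-\sum_{u\in U'}\{tu\}.$$
If $a<1$, the same change of variable applies to $\int_0^\infty\{tu\}t^{-1-a}dt$. If $a=1$, choose $\delta$ with $\delta u<1$ for all entries. The integrand in the lemma vanishes below $\delta$, and
$$\int_\delta^\infty\{tu\}\,t^{-2}dt=-u\ln u+u\Big(\ln\frac1\delta+\int_1^\infty\{t\}\,t^{-2}dt\Big).$$
The terms linear in $u$ cancel between the two lists. ∎

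### 5.3 Proof of Theorem 2(a)

Multiply all masses by $S$, so that the true atoms are the $\xi_i$. Call a quantity *negligible* if it is at most $\exp(-n^c)$ for a fixed $c>0$ and all large $n$. The following hold w.h.p.

- $S\le n$ and $\min_i\xi_i\ge n^{-2}$.
- Every state is alone in its cell in some row. This fails with probability at most $\theta(\theta/n)^n$.
- Every row has more than $\theta-\ell^2$ nonempty cells. Indeed, the number of states that land in an already occupied cell is dominated by a binomial of mean $\theta^2/n\le4\ell$.

**Step 1: nearly every $t$ is certified.** Call $t$ *good* if $N_{W_x}(t)=N_\xi(t)$ for some $x$, and *bad* otherwise. Fix $t$ and put $z_i=\{t\xi_i\}$. Row $x$ gives equality exactly when the $z_i$ in each of its cells sum to less than 1.

Say that a pair of states *carries* if $z_i+z_j\ge1$. The $z_i$ are independent with a decreasing density on $[0,1)$, so a pair carries with probability at most $\frac12$. The number $P$ of carrying pairs therefore has mean at most $\theta^2/4\le(1-\epsilon/2)n\ln n$. Changing one $z_i$ changes $P$ by at most $\theta$. By McDiarmid's inequality,
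$$P\le(1-\epsilon/4)\,n\ln n$$
except with probability $\exp(-\Omega(\sqrt n))$.

Condition on such $z$, and place the states of one row in order. State $i$ must avoid at most $d_i$ cells, where $d_i\le\theta=o(n)$ counts the earlier states with which it carries. So no carrying pair shares a cell with probability at least
$$\prod_i(1-d_i/n)\ge e^{-(1+o(1))P/n}.$$

Condition on this event as well. Given the positions of the other states, each state is uniform over at least $n-\theta$ cells. So some three states share a cell with probability at most $\theta^3/(n-\theta)^2=o(1)$.

Thus each row certifies $t$ with probability at least $n^{-1+\epsilon/5}$. The rows are independent given $z$. Hence the probability that $t$ is bad is negligible, uniformly in $t$. Every $t<1/n$ is good when $S\le n$. By Fubini's theorem and Markov's inequality, w.h.p. $\int_{\rm bad}t^{-1-a}dt$ is negligible.

**Step 2: a competitor has nearly the true atoms.** Let $U$ be the atoms of any explanation with $\Phi(U)\le\Phi(\xi)$. For good $t$, Lemma 1 gives $N_U(t)\le N_\xi(t)$. For every $t$ we have $N_U(t)\le tS\le N_\xi(t)+\theta$.

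So the negative part of $N_\xi-N_U$ has negligible integral against $t^{-1-a}dt$. By Lemma 1, the positive part has no larger integral. Hence
$$\int_0^\infty|N_U-N_\xi|\,t^{-1-a}dt\le\eta$$
for a negligible $\eta$ that does not depend on $U$.

Let $R_U(t)$ count the entries $u\ge1/t$. Then $N_U(t)=\sum_{j\ge1}R_U(t/j)$, and both functions vanish for $t<1/n$. Möbius inversion gives
$$|R_U-R_\xi|(t)\le\sum_{j\le nt}|N_U-N_\xi|(t/j).$$
Put $T=\eta^{-1/(a+4)}\ge n$. Integrating gives $\int_0^T|R_U-R_\xi|\,t^{-1-a}dt\le nT\eta$, and therefore
$$\int_0^T|R_U-R_\xi|\,t^{-2}dt\le T^{a+3}\eta=1/T.$$

Sort both lists and pad them with zeros. Their $\ell_1$ distance is $\int_0^\infty|R_U-R_\xi|\,t^{-2}dt$. Since the totals agree and $R_\xi\le\theta$, this equals
$$2\int_0^\infty(R_\xi-R_U)_+\,t^{-2}dt\ \le\ 2(1+\theta)/T=:\eta',$$
which is negligible. We can thus label $\theta$ of the atoms as $u_1,\dots,u_\theta$ so that $\sum_i|u_i-\xi_i|$, plus the total unlabeled mass, is at most $\eta'$.

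**Step 3: the labeled atoms have the true responses.** Suppose a cell holds the set $A$ of true states and the set $A'$ of labeled atoms. Then
$$\Big|\sum_{i\in A}\xi_i-\sum_{i\in A'}\xi_i\Big|\le\eta'.$$
In particular, every nonempty cell holds a labeled atom. Each row has more than $\theta-\ell^2$ nonempty cells, so $|A|,|A'|\le\ell^2$.

There are $e^{O(\ell^3)}$ pairs of distinct sets of this size. Each pair satisfies the displayed inequality with probability at most $2\eta'$. So w.h.p. no such pair does, and $A=A'$ in every cell. Hence atom $u_i$ has response $f_i$.

**Step 4: there are no other atoms.** Each state is alone in some cell, so $u_i\le\xi_i$. The unlabeled mass is $\delta=\sum_i(\xi_i-u_i)$. Put $v=\min_iu_i$, which exceeds $\eta'$. By concavity,
$$\sum_i\big(\phi(\xi_i)-\phi(u_i)\big)\le\delta\,\phi'(v).$$
Each unlabeled atom $d$ satisfies $\phi(d)\ge d\,\phi'(d)>d\,\phi'(v)$. So $\delta>0$ would give $\Phi(U)>\Phi(\xi)$. Therefore $\delta=0$, and the competitor is the true model. ∎

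### 5.4 Proof of Lemma 2

Let $v_j$ be the $j$th output atom, and let $D_j$ be the mass remaining just before it is removed.

(i) Every list has an entry of size at least $D_j/M$, so $v_j\ge D_j/M$. The fraction left after $j$ steps is at most $(1-1/M)^j$. Thus the normalized output majorizes the geometric distribution, and its entropy is no larger.

For $a<1$, the geometric distribution has power sum $M^{-a}/(1-(1-1/M)^a)\le M^{1-a}/a$. This gives the stated bound. For $a\ge1$, use $H_a\le H_{1/2}$.

(ii) At step $j$, some list has all its entries at most $v_j$. Its cost is still at most $Q$, so $Q\ge D_jv_j^{a-1}$. That is, $v_j^a\le Qv_j/D_j$.

Put $D_*=M^{-1/a}$ and consider the steps with $D_j>D_*$. Bound $v_j/D_j$ by 1 for the last of them, and by $\ln(D_j/D_{j+1})$ for the others. These steps cost at most $Q(1+\ln^+(D/D_*))$.

In the remaining steps, $v_j^a\le M^{1-a}v_jD_j^{a-1}$. Their total cost is at most $M^{1-a}\int_0^{D_*}s^{a-1}ds\le1/a$. ∎

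### 5.5 Proofs of Lemma 3, Theorem 2(b) and Corollary 1

**Lemma 3.** Call the two heaviest states of $I$ states 1 and 2, and put $m=\min_{i\in I}p_i$. Delete states 1 and 2, and add one atom of mass $2m$.

In row $x$, choose $i,j\in I'$ that share a cell. Send the new atom to that cell, send $i$ to $f_1(x)$, and send $j$ to $f_2(x)$. Leave all other responses unchanged. The unfilled mass in this row consists of three nonnegative amounts,
$$p_i+p_j-2m,\qquad p_1-p_i,\qquad p_2-p_j.$$
Their total $p_1+p_2-2m$ does not depend on $x$. Fill them in all rows at once by the greedy algorithm, with $M=3$. The result explains $W$.

We compare the deleted atoms with the added ones, after dividing by $p_1+p_2$. Write $r=r_a$. The smaller deleted atom is at least $(1-r)/(2-r)$. The added list has one atom of size at least $1-r$, and the rest is controlled by Lemma 2(i). As $r\to0$, the entropy of the deleted list tends to 1 and that of the added list tends to 0. So for small $r$ the cost strictly decreases.

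For $a=1$ and $r=1/7$, let $h$ be the binary entropy. The geometric distribution with parameter $1/3$ has entropy $3h(1/3)$, and
$$h(1/7)+\tfrac37h(1/3)<0.986<0.995<h(6/13).\qquad∎$$

**Theorem 2(b).** Put $K=\lceil1.001\sqrt{2n\ln n}\rceil$. A row is injective on $K$ given states with probability at most $e^{-K(K-1)/(2n)}=o(1/n)$. By Lemma 3, it suffices to find $K+2$ probabilities in one interval $[(1-r)s,s]$.

In the random model, the fraction of the $\xi_i$ in $[1-r,1]$ tends to $e^{r-1}-e^{-1}>0$. For $r=1/7$ this exceeds $0.056$, and $27\cdot0.056>1.001\sqrt2$.

For general $p$, suppose there is no such interval. Summing a geometric series gives $\sum_{p_i\le v}p_i\le(K+2)v/r$ for all $v$. Integrating this tail bound for $\log(1/p_E)$ yields $2^{H_1(p)}\le e(K+2)/r$. For large $C_a$ this contradicts the hypothesis. At $a=1$, we have $7e\cdot1.001\sqrt2<27$. ∎

**Corollary 1.** Above the threshold, the same birthday bound lets us apply Lemma 3 with $I=[\theta]$. Below it, each row is injective with probability at least $n^{-1+\Omega(1)}$, so w.h.p. some row is. Every explanation then splits the list $p$. It has strictly larger entropy unless its atoms are exactly the $p_i$. In that case, the distinct subset sums determine its responses. ∎

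### 5.6 Proof of Lemma 4

When $\theta\le n$ and $\theta\to\infty$, the following hold w.h.p.:

$$\text{every cell holds at most }\ell\text{ states},\qquad \max_i\xi_i\le2\ell,\qquad \frac\theta2\le S\le2\theta,\qquad \sum_i\xi_i^2\le3\theta.\tag{1}$$

The first statement fails with probability at most $n^2/\ell!$. Under (1), every cell has mass at most $\Lambda=2\ell^2$.

**Step 1: rows have similar histograms.** For an interval $J\subseteq(0,\infty)$, let $C_x(J)$ count the cells of row $x$ with mass in $J$. We claim that there is a measure $\mu$ of total mass at most $2k$ such that w.h.p.
$$|C_x(J)-C_{x'}(J)|\lesssim1+\sqrt{\mu(J)}\qquad\text{for all }x,x',J.\tag{2}$$

Call a cell *shared* if it holds between 2 and $\ell$ states. Let $A_x(J)$ count the states in shared cells of row $x$ that have $\xi_i\in J$. Let $B_x(J)$ count the shared cells with mass in $J$. Under (1),
$$C_x(J)=\#\{i:\xi_i\in J\}-A_x(J)+B_x(J).$$

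Fix $x$, and temporarily let the number of states be Poisson with mean $\theta$. The cells of the row are then independent. So $A_x(J)$ and $B_x(J)$ are sums of independent variables in $[0,\ell]$. Their means are atomless measures of total mass at most $k$ and $k/2$. Let $\mu$ be the sum of these measures. By Bernstein's inequality, each count is within $O(\ell^2(1+\sqrt{\mu(J)}))$ of its mean, except with probability $n^{-10}$.

Cut $(0,\infty)$ into $O(k)$ intervals of $\mu$-measure at most 1. Apply the bound to all unions of consecutive pieces. Any $J$ lies between two such unions that differ in measure by at most 2, so the bound extends to all $J$.

Conditioning on exactly $\theta$ states multiplies the failure probability by $O(\sqrt\theta)$. A union bound over $x$ proves (2). It also shows that each row has $\lesssim k$ states in shared cells.

**Step 2: pack most of one row into every row.** Let $m\lesssim\sqrt k$ be an integer bounding all the differences in (2). Let $U_0$ list the nonzero cell masses of row 1, with the $m$ largest removed.

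Fix a row $x$. First match each atom of $U_0$ to a cell of equal mass, if there is one. This leaves $\lesssim k$ atoms. Scan the remaining atoms and nonempty cells in increasing order of mass. Push each atom onto a stack. At each cell, pop the top atom, if there is one, and match it to that cell.

Suppose some atoms from an interval $J$ are still on the stack when the scan leaves $J$. Let $v$ be the smallest of them, and put $J'=J\cap[v,\infty)$. Since $v$ was never popped, every cell in $J'$ was matched to an atom in $J'$. Hence the number of these waiting atoms is
$$|U_0\cap J'|-C_x(J')\ \lesssim\ 1+\sqrt{\mu(J)}.\tag{3}$$
For $J=(0,\infty)$, the left side is $C_1(J')-m-C_x(J')\le0$. So every atom is matched to a cell of at least its own mass, and at most $2m$ nonempty cells are unmatched.

**Step 3: fill the gaps.** The *gap* of a cell is its mass minus its matched atom, if any. For $1/k\le\delta\le\Lambda$, cut $(0,\Lambda]$ into intervals of length $\delta$. By (3) and the Cauchy–Schwarz inequality, the number of matched cells with gap greater than $\delta$ is $\lesssim1/\delta+\sqrt{k/\delta}\lesssim\sqrt{k/\delta}$. Summing over dyadic $\delta$, the list of gaps has cost
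$$\lesssim\ k\cdot k^{-a}+\sum_\delta\sqrt k\,\delta^{a-1/2}+2m\Lambda^a\ \lesssim\ k^{1-a}+\sqrt k.$$

The gap lists of all rows have the same total. By Lemma 2(ii), the greedy algorithm fills them at cost $\lesssim k^{1-a}+\sqrt k$. Let $U$ consist of $U_0$ and the greedy atoms. Each atom of $U_0$ fits in its own cell, so $\Phi(U_0)\le\Phi(W_x)$. The lemma follows. ∎

### 5.7 Proof of Theorem 3

**Small atoms of a minimizer.** Each row has at most $M=\min(n,\theta)$ nonempty cells. In a minimizer, for every $\delta>0$,
$$\text{the atoms of size at most }\delta\text{ have total mass }O_a(M\delta).\tag{4}$$
Indeed, if their total is $D$, their normalized entropy is at least $\log(D/\delta)$. We could remove them and refill the rows greedily, with entropy at most $\log M+O_a(1)$. Minimality forces $D/\delta=O_a(M)$.

**Part (b) for $b>1$.** By (4), a minimizer puts probability $1-o(1)$ on at most $n\ell$ atoms. For $x\ne x'$, let $q$ be the true joint law of the two outcomes. Then
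$$\mathbb E\|q\|_2^2\le\mathbb E\sum_ip_i^2+n^{-2}\le2/\theta+n^{-2}.$$
Any $n\ell$ outcome pairs have $q$-mass at most $\sqrt{n\ell}\,\|q\|_2$, and this has expectation $o(1)$. Averaging over $x,x'$ and applying Markov's inequality shows that every minimizer has error $1-o(1)$.

**Excess and cost.** From now on $b\le1$. Multiply all masses by $S$ and assume (1). For an explanation with atoms $U$, put
$$\Delta_x=\Phi(U)-\Phi(W_x)\ge0,\qquad \bar\Delta=\frac1n\sum_x\Delta_x.$$

The rows and the minimizers have entropy between $\log(S/\Lambda)$ and $\log\theta$. So near-optimal models also have entropy $\log\theta+O(\log\ell)$. On this range, the derivative of $H_a$ with respect to $\Phi$ is $\theta^{-1}$ up to powers of $\ell$. Indeed, it is a constant times $1/|\Phi|$ if $a\ne1$, and a constant times $1/S$ if $a=1$. Thus the excess equals $\bar\Delta/\theta$ up to powers of $\ell$.

**Part (a).** If $b<\frac12$, the true model has $\bar\Delta\lesssim k$ w.h.p. This follows from Markov's inequality, because a row has at most $k$ shared cells in expectation and each contributes $\lesssim1$. If $\frac12\le b<\beta(a)$, then $a<1$ and Lemma 4 applies, with
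$$k^{1-a}+\sqrt k=\theta^{1-a}\big((\theta/n)^{1-a}+\theta^a/\sqrt n\big).$$
In both cases there is $c>0$ such that every near-optimal model satisfies
$$\bar\Delta\le\theta^{(1-a)_+}n^{-c}.\tag{5}$$

Consider a cell of mass $w$ whose largest atom is $w-\gamma$. Its atoms can be divided into two groups, the lighter of which has mass $s\in[\gamma/4,w/2]$. If $\gamma\le w/2$, separate the largest atom from the others. Otherwise, add atoms to one group until its mass first reaches $w/4$. The contribution of this cell to $\Delta_x$ is therefore at least
$$\phi(s)+\phi(w-s)-\phi(w)\ \ge\ \Omega_a\big(w^{(a-1)_+}\gamma^{\min(a,1)}\big).\tag{6}$$
To check (6), scale to $w=1$. For $a<1$, the left side is at least $s^a-s\ge(1-2^{a-1})s^a$. For $a\ge1$, it is concave in $s$, zero at $0$ and positive at $\frac12$.

Put $\tau=1/(\theta\ell)$. Call state $i$ *tight in row $x$* if:

- $\xi_i\ge1/\ell$, and no other $\xi_j$ is within $\tau$ of $\xi_i$;
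- $i$ is the only true state in its cell;
- the largest atom of $U$ in that cell is at least $\xi_i-\tau$.

W.h.p. only $o(\theta)$ states violate the first condition. Since $b<1$, w.h.p. only $o(\theta)$ states violate the second, on average over rows. By (6), each state that violates only the third contributes $\gtrsim\theta^{-\min(a,1)}$ to $\Delta_x$. By (5), there are on average $o(\theta)$ of these too.

So for all but a $o(1)$ fraction of pairs $x,x'$, all but $o(\theta)$ states are tight in both rows. By (1) and Cauchy–Schwarz, these states have mass $(1-o(1))S$. In each of the two rows, the largest atoms in their cells also have total mass $(1-o(1))S$. Hence the atoms selected in both rows have total mass $(1-o(1))S$.

Suppose an atom is selected for state $i$ in row $x$ and for state $i'$ in row $x'$. Then $|\xi_i-\xi_{i'}|\le\tau$, so $i=i'$. The atom therefore has outcomes $(f_i(x),f_i(x'))$ and mass at most $\xi_i$. Different selected atoms correspond to different states. The two joint laws thus share mass $1-o(1)$, which proves (a).

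**Part (b) for $\beta(a)<b\le1$.** Here $k\to\infty$. We show that every explanation has $\bar\Delta\gtrsim\sqrt k$, and then scramble a minimizer at much smaller cost.

*The lower bound.* Fix $x\ne x'$. Call $\{i,j\}$ *special* if it is exactly the content of a cell in row $x$, and both states are alone in their cells in row $x'$. A pair is special with probability $\Theta(1/n)$. Distinct overlapping pairs cannot both be special. For disjoint pairs, the joint probability is $1+O(1/n)$ times the product. By Chebyshev's inequality, w.h.p. there are $\Omega(k)$ special pairs.

Condition on the two rows of $f$ and on the masses of all other states. Then $\Phi(W_x)-\Phi(W_{x'})$ is a constant plus a sum of $\Omega(k)$ independent copies of
$$\phi(\xi+\xi')-\phi(\xi)-\phi(\xi'),$$
where $\xi,\xi'$ are independent exponentials. This variable has finite positive variance. By the central limit theorem, $|\Phi(W_x)-\Phi(W_{x'})|\ge\sqrt k/\ell$ with probability $1-o(1)$. So w.h.p. this holds for most pairs of rows. Since $\Delta_x+\Delta_{x'}\ge|\Phi(W_x)-\Phi(W_{x'})|$, every explanation has $\bar\Delta\gtrsim\sqrt k$.

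*The scrambled model.* Take a minimizer, and call its atoms of size greater than $1/\ell$ *large*. There are at most $2\theta\ell$ of them. By (4), they have mass $(1-o(1))S$.

Sort the large atoms and group them into consecutive blocks of $L=\ell^5$. Leave aside an incomplete last block, which has mass at most $L\Lambda$. Trim each atom to the smallest size in its block, and keep the removed piece as a new atom with the original response. By telescoping, the removed pieces have total mass at most $L\Lambda$.

Removing a piece $s$ from an atom $u$ raises the cost by at most $s^a$ if $a<1$, by at most $s\ln(eu/s)$ if $a=1$, and by at most $a\Lambda^{a-1}s$ if $a>1$. By Jensen's inequality, the total increase is $\lesssim\theta^{(1-a)_+}$. The new model stays in the entropy range considered above. Hence the relative increase in excess is
$$\lesssim\ \theta^{(1-a)_+}/\sqrt k=O\big(n^{1/2-b\min(a,1)}\big).$$
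The exponent is negative, because $\beta(a)<b\le1$.

Finally, in each row and each block, apply an independent uniform permutation to the outcomes of the trimmed atoms. Atoms in a block have equal mass, so the model still explains $W$ and its entropy is unchanged.

In rows $x\ne x'$, a trimmed atom now has outcomes $(g_j(x),g_{j'}(x'))$, where $j,j'$ are independent and uniform in its block. Given the first outcome, at most $\ell$ second outcomes have positive probability under the true joint law. Each of the corresponding cells holds at most $\Lambda\ell$ large atoms. So the pair lies in the support of the true law with probability at most $\Lambda\ell^2/L=2/\ell$.

The trimmed atoms have mass $(1-o(1))S$. The expected counterfactual error is therefore $1-o(1)$, and some choice of the permutations attains it. ∎
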